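# Sharp thresholds on the smoothing parameter of an SAA method for stochastic programs with second-order cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C33, 90C46, 60F15.

*Key words and phrases.* Sample average approximation, second-order cone, complementarity constraints, strong stationarity, law of the iterated logarithm.

**Abstract.** We determine how fast the parameter $\varepsilon_N$ of the Chen–Harker–Kanzow–Smale (CHKS) smoothing sample average approximation (SAA) method must decrease for its limits to be strongly (S-) stationary. The results concern regular points. At such points linear independence and a second-order sufficient condition hold, the sampled gradient is nondegenerate, and the sampled data have finite third moments. No strict complementarity is assumed. For a nonincreasing sequence $\varepsilon_N\to0$, regular limits of second-order stationary points are almost surely S-stationary for all problems if and only if $\sum_N N^{-1}\exp(-CN\varepsilon_N^{4/3})$ diverges for every $C>0$. The critical order is thus $(\log\log N/N)^{3/4}$. When the test fails, one cone and a strongly convex quadratic objective give a counterexample. For accumulation points, no sequence $\varepsilon_N$ guarantees S-stationarity. Under a strong second-order condition they have a further threshold, $(\log\log N/N)^{5/4}$, which arises only at the vertex of a cone of dimension at least three.

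## 1. Introduction

Consider the stochastic mathematical program with second-order cone complementarity constraints

$$
\min\ f_0(w):=\mathbb E[f(w,\xi)]\quad\text{s.t.}\quad \mathcal K_{m_j}\ni\Psi_j(w)\perp y_j\in\mathcal K_{m_j},\quad j=1,\dots,J. \tag{1}
$$

Here $w=(x,y)$, $\Psi(w)=\mathbb E[F(w,\xi)]$, and $\mathcal K_k$ is the second-order cone in $\mathbb R^k$. Let $\hat f_N$ and $\hat F_N$ be the averages of $f$ and $F$ over the first $N$ terms of an i.i.d. sequence $\xi^1,\xi^2,\dots$. The smoothing SAA method solves

$$
\min\ \hat f_N(w)\quad\text{s.t.}\quad \varphi_{\varepsilon_N}(\hat F_{N,j}(w),y_j)=0,\quad j=1,\dots,J, \tag{2}
$$

where $\varphi_\varepsilon(p,q)=p+q-\sqrt{(q-p)^2+4\varepsilon^2e}$ is the CHKS function. The *schedule* $\{\varepsilon_N\}$ is deterministic, positive and nonincreasing, and tends to zero.

Chu, Wang, Zhang and Zhang [2] analysed convergent sequences of second-order stationary points of (2). For every schedule, they obtained M-stationarity of the limit under the linear independence constraint qualification (SOCMPCC-LICQ), provided no complementary pair vanishes. An M-stationary point may still have a feasible descent direction. To obtain S-stationarity, they added an upper level strict complementarity condition (SOC-ULSC).

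Hypotheses of this kind go back to the polyhedral case. Fukushima and Pang [5] assumed asymptotic weak nondegeneracy, and Scholtes [10] assumed upper level strict complementarity. The recent stability theory of Shikhman and Lämmel [12] also uses nonvanishing multipliers. For smoothing over cones see [13, 16], and for polyhedral smoothing SAA see [15]. One can also seek stronger stationarity by changing the algorithm, as in the randomized branch methods of [6].

We ask whether the sampling error already present in (2) can replace these hypotheses. The answer depends on the schedule through the series

$$
\Lambda_\gamma(C):=\sum_{N=1}^\infty\frac1N\exp\bigl(-CN\varepsilon_N^{\gamma}\bigr),\qquad C>0 .
$$

We write $\Lambda_\gamma\equiv\infty$ if it diverges for every $C$. At regular points (Definition 2.3), we prove the following.

- If $\Lambda_{4/3}\equiv\infty$, limits of second-order stationary points are almost surely S-stationary, without either strict complementarity hypothesis of [2]. For every other schedule this is false, even for strict local minimizers of a strongly convex quadratic objective over one cone (Theorem 3.4).
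- If $\Lambda_{4/3}\equiv\infty$ and a strong second-order condition holds, the multipliers determine whether a point is an accumulation point of local minimizers, except in one configuration. That configuration is peculiar to nonpolyhedral cones and is governed by $\Lambda_{4/5}$ (Theorem 3.6).
- No schedule makes all regular accumulation points S-stationary (Corollary 2).

Regularity includes a second-order condition and a noise condition that [2] does not require. Section 4 shows that the positive result fails without the former, and also without nondegeneracy of the noise.

The idea that noise prevents convergence to unstable points is classical in stochastic approximation [7]. Laws of the iterated logarithm were used for SAA rates in [1], and distance estimates for deterministic regularizations appear in [8]. To our knowledge, neither threshold above was known, and the first is new also for polyhedral cones.

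Section 2 gives a local reduction and a lemma on sample means. Section 3 proves the thresholds, and Section 4 contains examples.

## 2. Preliminaries

We write $\circ$ for the Jordan product, $e=(1;0)$ for its identity, and $L_xz=x\circ z$. For $k\ge2$, a unit vector $\omega\in\mathbb R^{k-1}$ defines the *frame* $c_1=\frac12(1;\omega)$, $c_2=\frac12(1;-\omega)$. Every vector decomposes as

$$
a=a_1c_1+a_2c_2+a_\perp,\qquad a_i=2\langle a,c_i\rangle,\quad a_\perp\perp c_1,c_2 .
$$

For $p=p_1c_1+p_2c_2\in\mathcal K_k$,

$$
a\circ p=p_1a_1c_1+p_2a_2c_2+\tfrac12(p_1+p_2)a_\perp .
$$

The quadratic representation of $\sqrt p$ is the symmetric operator

$$
R_pa:=p_1a_1c_1+p_2a_2c_2+\sqrt{p_1p_2}\,a_\perp .
$$

For interior $p$, it maps $\mathcal K_k$ onto itself and satisfies $(R_pz)^{-1}=R_{p^{-1}}z^{-1}$ [4, Chapters II–III]. For $k=1$ there is a single coordinate, and $R_pa=pa$.

Let $\Omega_k^\varepsilon$ be the zero set of $\varphi_\varepsilon$. It consists of the pairs $(p,q)\in\mathcal K_k\times\mathcal K_k$ that have a common frame and satisfy $p_iq_i=\varepsilon^2$. We order the frame so that $p_1\ge p_2$ and $q_1\le q_2$. The set $\Omega_k^0$ is the complementarity set. For $\varepsilon>0$ we have $q=\varepsilon^2p^{-1}$.

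We keep the standing assumptions of [2].

**Assumption 1.** The expectations in (1) are finite, and $f(\cdot,\xi)$ and $F(\cdot,\xi)$ are $C^2$ for almost every $\xi$.

**Assumption 2.** Near each point, their first and second derivatives are bounded by an integrable function of $\xi$.

Call $(f_N,F_N,\varepsilon_N)$ an *approximating sequence* if $(f_N,F_N)\to(f_0,\Psi)$ in $C^2$ on compact sets and $0<\varepsilon_N\to0$. We also write (2) for the problem with these data. By the uniform law of large numbers [11, Theorems 7.44 and 7.48], the sample averages form an approximating sequence with probability one (w.p.1).

**Definition 2.1.** A feasible point of (2) is a *second-order point* if, along every $C^2$ feasible curve through it, the objective has zero first derivative and nonnegative second derivative there.

This covers local minimizers. It also covers the KKT points that satisfy the second-order necessary condition of [2].

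SOCMPCC-LICQ holds at a feasible point $\bar w$ of (1) if the rows of $\mathcal J\Psi_j(\bar w)$ with $\Psi_j(\bar w)\notin\operatorname{int}\mathcal K_{m_j}$ and the rows of $\mathcal Jy_j$ with $\bar y_j\notin\operatorname{int}\mathcal K_{m_j}$ are jointly independent. The point is *S-stationary* [2, 14] if

$$
-\nabla f_0(\bar w)\in\sum_j\mathcal J(\Psi_j,y_j)(\bar w)^T\,\widehat N_{\Omega^0_{m_j}}(\Psi_j(\bar w),\bar y_j),
$$

where $\widehat N$ denotes the regular normal cone.

**Lemma 2.2.** *Let SOCMPCC-LICQ hold at $\bar w$. There are sets*

$$
M^\varepsilon=\mathbb R^{n_0}\times\prod_{j\in\mathcal B}\Omega^\varepsilon_{k_j},\qquad k_j=1\ \text{ or }\ k_j\ge3,
$$

*with elements $v=(t,(p_j,q_j)_{j\in\mathcal B})$, and a $C^2$ embedding $\chi$ defined near $v=0$, with $\chi(0)=\bar w$ and the following properties. Put $g=f_0\circ\chi$ and $(\bar a_j,\bar b_j)=\nabla_{(p_j,q_j)}g(0)$.*

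*(i) The point $\bar w$ is S-stationary if and only if $\nabla_tg(0)=0$ and $\bar a_j,\bar b_j\in\mathcal K_{k_j}$ for all $j\in\mathcal B$.*

*(ii) For every approximating sequence there are embeddings $\chi_N$, converging to $\chi$ in $C^2$ near $0$, that parametrize the feasible set of (2) near $\bar w$ by $M^{\varepsilon_N}$. Put $g_N=f_N\circ\chi_N$, $\Delta_N=\nabla g_N(0)-\nabla g(0)$, and*

$$
Z_N^F=\bigl(F_N-\Psi,\ \mathcal JF_N-\mathcal J\Psi\bigr)(\bar w),\qquad Z_N^f=\nabla(f_N-f_0)(\bar w).
$$

*Then*

$$
\chi_N(0)-\bar w=O(\|Z_N^F\|+\varepsilon_N^2),\qquad
\Delta_N=\mathcal J\chi(0)^TZ_N^f+O(\|Z_N^F\|+\varepsilon_N^2). \tag{3}
$$

*Proof.* Consider one equation $\varphi_\varepsilon(u,y)=0$ near $(\Psi_j(\bar w),\bar y_j)$. Put $z=y-u$, and let $\bar z$ be its value at this point.

If $\bar z$ is invertible, then $h_j:=\varphi_\varepsilon$ is analytic in $(u,y,\varepsilon^2)$. If moreover $\bar z$ or $-\bar z$ is interior, then at $\varepsilon=0$ it equals $2u$ or $2y$, respectively.

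If $\bar z\ne0$ has a zero eigenvalue, let $\lambda(z)$ be the small eigenvalue and $c(z)$ its spectral vector. Set $p=2\langle u,c(z)\rangle$ and $q=2\langle y,c(z)\rangle$, so that $q-p=\lambda(z)$. The component of the equation along $c(z)$ says that $(p,q)\in\Omega_1^\varepsilon$. The remaining components $h_j$, taken in an analytic basis of $c(z)^\perp$, are analytic in $(u,y,\varepsilon^2)$.

In both cases the new functions have independent differentials. Indeed, varying $u+y$ with $z$ fixed moves $h_j$, respectively $(h_j,p+q)$, bijectively, and $\nabla\lambda\neq0$.

If $\bar z=0$, keep $(p,q)=(u,y)$. When $m_j=2$, split this pair into two scalar pairs using the frame $\frac12(1;\pm1)$.

Now substitute $u=\Psi(w)$ and $\varepsilon=0$. By SOCMPCC-LICQ, the functions $h,p_j,q_j$ can be completed by affine functions $t$ to a local diffeomorphism $\Gamma=(h,v)$ with $\Gamma(\bar w)=0$. Define $\chi(v)=\Gamma^{-1}(0,v)$. The change of coordinates rule [9, Exercise 6.7] turns S-stationarity into $-\nabla g(0)\in\widehat N_{M^0}(0)$. This is (i), because $\operatorname{conv}\Omega^0_k=\mathcal K_k\times\mathcal K_k$.

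Substituting $F_N$ and $\varepsilon_N$ instead gives maps $\Gamma_N\to\Gamma$ in $C^2$. Their values and Jacobians at $\bar w$ differ from those of $\Gamma$ by $O(\|Z_N^F\|+\varepsilon_N^2)$. The inverse function theorem gives (ii), with $\chi_N(v)=\Gamma_N^{-1}(0,v)$. ∎

We call the indices in $\mathcal B$ *blocks*. Put $Q=\nabla^2g(0)$ and

$$
\mathcal C=\{(t,(p_j,q_j)_j)\in M^0:\ \bar a_j\circ p_j=\bar b_j\circ q_j=0\ \text{ for all }j\in\mathcal B\}.
$$

**Definition 2.3.** A feasible point $\bar w$ is *regular* if the following hold.

- **(R1)** SOCMPCC-LICQ holds at $\bar w$.
- **(R2)** $d^TQd>0$ for all $d\in\mathcal C\setminus\{0\}$.
- **(R3)** The random vector $(F,\mathcal JF,\nabla f)(\bar w,\xi)$ has finite third moments, and no nontrivial linear combination of the entries of $\nabla f(\bar w,\xi)$ is almost surely an affine function of $(F,\mathcal JF)(\bar w,\xi)$.

When $\nabla_tg(0)=0$, the matrix $Q$ is the Hessian of the Lagrangian of the constraints $h,p_j,q_j$, restricted to $\ker\mathcal Jh$. So for scalar cones, (R2) is the usual second-order sufficient condition. For deterministic $F$, the nondegeneracy in (R3) says that $\nabla f(\bar w,\xi)$ has positive definite covariance.

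The next lemma is a coarse, directional form of the classical Kolmogorov–Erdős–Feller test.

**Lemma 2.4.** *Let $\bar Z_N$ be the sample means of i.i.d. centred vectors in $\mathbb R^l$ with finite third moments and covariance $\Sigma$. Let $r_N>0$ be nonincreasing with limit zero, and put $\Lambda(C)=\sum_NN^{-1}\exp(-CNr_N^2)$.*

*(i) If $\Lambda(C)<\infty$, then $\limsup\|\bar Z_N\|/r_N\le4\sqrt{Cl\|\Sigma\|}$ w.p.1.*

*(ii) If $\Lambda\equiv\infty$ and $\zeta\in\operatorname{range}\Sigma$, then w.p.1 there are a subsequence and positive numbers $\delta_N\to0$ along which $\bar Z_N/\delta_N\to\zeta$ and $r_N/\delta_N\to0$.*

*Proof.* By the strong invariance principle [3], the sequence can be realized together with a standard Brownian motion $W$ in $\mathbb R^l$ so that $N\bar Z_N=\Sigma^{1/2}W(N)+o(\sqrt N)$ w.p.1. Put $n_i=2^i$ and $\lambda_i=\sqrt{n_i}\,r_{n_i}$. Monotonicity gives

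$$
\tfrac12\sum_{i\ge0}\exp(-2C\lambda_i^2)\le\Lambda(C)\le\sum_{i\ge1}\exp(-C\lambda_i^2/2). \tag{4}
$$

(i) By (4), $\lambda_i\to\infty$, so $\sqrt N=o(Nr_N)$. A given coordinate of $W$ exceeds $2\sqrt C\,n_ir_{n_i}$ in modulus somewhere on $[0,n_i]$ with probability at most $2\exp(-2C\lambda_i^2)$. Also $n_ir_{n_i}\le2Nr_N$ for $n_{i-1}<N\le n_i$. The Borel–Cantelli lemma gives the claim.

(ii) For $\zeta=0$, take $\delta_N=(\|\bar Z_N\|+r_N)^{1/2}$. Otherwise write $\zeta=\Sigma^{1/2}\eta$, and put $s_N=Nr_N+\sqrt N$.

For $A>0$, the events $\{W_1(n_{i+1})-W_1(n_i)\ge As_{n_i}\}$ are independent. Their probabilities are at least $c_A\exp(-2A^2\lambda_i^2)$ for some $c_A>0$. By (4), infinitely many of them occur. Since $s_{n_{i+1}}\le2s_{n_i}$, we obtain $\limsup\|W(N)\|/s_N=\infty$ w.p.1.

For an open spherical cap $U$, consider the event

$$
\{\|W(N)\|\ge As_N\ \text{ and }\ W(N)/\|W(N)\|\in U\ \text{ for infinitely many }N\}.
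$$

Its probability is $0$ or $1$ by the Hewitt–Savage law, and it is unchanged when $U$ is rotated. Finitely many rotations of $U$ cover the sphere, so the probability is $1$.

Shrinking $U$ to $\eta/\|\eta\|$ and letting $A\to\infty$, we select a subsequence on which $\delta_N=\|W(N)\|/(N\|\eta\|)$ has the required properties. ∎

## 3. Thresholds for the smoothing SAA method

The first two lemmas and Corollary 1 are deterministic. Fix a point $\bar w$ satisfying (R1), an approximating sequence, and second-order points $w_N=\chi_N(v_N)\to\bar w$. Then $v_N\to0$ and $\nabla_tg_N(v_N)=0$, so $\nabla_tg(0)=0$.

When we work in one block, we omit $j$ and $N$. Thus $(p,q)$ is the block of $v_N$, and $(a,b)$ is the corresponding block of $\nabla g_N(v_N)$, which tends to $(\bar a,\bar b)$. Passing to a subsequence, we assume that the frames $c_i$ tend to a frame $\bar c_i$, and that

$$
(p,q)/\|(p,q)\|\to(\hat p,\hat q).
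$$

Coordinates of $a,b$ refer to $c_i$. Those of $\bar a,\bar b,\hat p,\hat q$ refer to $\bar c_i$.

**Lemma 3.1.** *In each block the following hold.*

*(i) We have $a\in\mathcal K$ if and only if $b\in\mathcal K$. Moreover,*

$$
p_ia_i=q_ib_i,\qquad p_1a_\perp=q_2b_\perp, \tag{5}
$$

*and hence $\langle a,b\rangle\ge0$.*

*(ii) Either $\hat p,\hat q\in\operatorname{int}\mathcal K$ and $\bar a,\bar b\in\mathcal K$, or $\bar a\circ\hat p=\bar b\circ\hat q=0$.*

*(iii) At least one of $\bar a,\bar b$ lies in $\mathcal K$. If $\hat q=0$ then $\bar a\in\mathcal K$, and if $\hat p=0$ then $\bar b\in\mathcal K$.*

*Proof.* For any vector $\lambda$, the curve $s\mapsto(R_p\exp(s\lambda),R_q\exp(-s\lambda))$ lies in $\Omega^\varepsilon$. The first-order condition along these curves is $R_pa=R_qb$. This gives (i), since $\sqrt{q_1q_2/(p_1p_2)}=q_2/p_1$.

The second-order condition reads $2\langle R_pa,\lambda^2\rangle\ge-O(\|(p,q)\|^2)$. Dividing by $\|(p,q)\|$ and passing to the limit, we get

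$$
R_{\hat p}\bar a=R_{\hat q}\bar b\in\mathcal K .
$$

If both $\hat p$ and $\hat q$ are interior, then $\bar a,\bar b\in\mathcal K$. Otherwise the products $\hat p_i\hat q_i$, which do not depend on $i$, vanish. If $\hat p$ is interior, then $\hat q=0$ and $\bar a=0$. The case of interior $\hat q$ is symmetric. This proves (ii) and (iii) unless $k\ge3$ and $\hat p_2=\hat q_1=0$.

In that case (5) gives

$$
\hat p_1\bar a_1=\hat q_2\bar b_2=0,\qquad \hat p_1\bar a_\perp=\hat q_2\bar b_\perp .
$$

Take unit vectors $n\perp\omega$ converging to an arbitrary unit vector $\bar n\perp\bar\omega$. Let $c_i(s)$ be the frame of $\omega\cos s+n\sin s$. For $\alpha\in\mathbb R$, use the feasible curve

$$
p(s)=\exp(\alpha s)\,p_1c_1(s)+p_2c_2(s),\qquad q(s)=\exp(-\alpha s)\,q_1c_1(s)+q_2c_2(s).
$$

After the same normalization, the second-order condition becomes

$$
2\alpha\hat p_1\langle\bar a,(0;\bar n)\rangle+\tfrac12(\hat p_1\bar a_2+\hat q_2\bar b_1)\ge0 .
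$$

Since $\alpha$ and $\bar n$ are arbitrary, $\hat p_1\bar a_\perp=\hat q_2\bar b_\perp=0$. This proves (ii). It also shows that $\bar a=\bar a_2\bar c_2$ if $\hat p_1>0$, and that $\bar b=\bar b_1\bar c_1$ if $\hat q_2>0$. Now (iii) follows from $\hat p_1\bar a_2+\hat q_2\bar b_1\ge0$. ∎

The next lemma describes second-order points on scales larger than $\varepsilon_N^{2/3}$.

**Lemma 3.2.** *Suppose $0<\rho_N\to0$, $\varepsilon_N^2=o(\rho_N^3)$, $v_N/\rho_N\to d$ and $\Delta_N/\rho_N\to\theta$. Then $d\in\mathcal C$ and $d^TQd+\theta^Td\le0$.*

*Proof.* With $\pi=Qd+\theta$, convergence in $C^2$ gives

$$
\nabla g_N(v_N)=\nabla g(0)+\rho_N(\pi+o(1)). \tag{6}
$$

In particular, the $t$-part of $\pi$ vanishes. Since $\varepsilon_N=o(\rho_N)$, we have $d\in M^0$. A nonzero block $d_j$ is a positive multiple of $(\hat p,\hat q)$, so Lemma 3.1(ii) gives $d\in\mathcal C$. It remains to show that $\langle\pi_j,d_j\rangle\le0$ for each such block.

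Obtain $(p',q')$ from $(p,q)$ by deleting the spectral terms of size $o(\rho)$. For a retained term $p_ic_i$, (5) gives $|a_ip_i|=|b_i|\varepsilon^2/p_i=o(\rho^2)$. The same holds for retained terms of $q$. Hence $\langle a,p'\rangle+\langle b,q'\rangle=o(\rho^2)$. By (6),

$$
\ell+\rho^2\langle\pi_j,d_j\rangle=o(\rho^2),\qquad\text{where }\ \ell:=\langle\bar a,p'\rangle+\langle\bar b,q'\rangle .
$$

It therefore suffices to show $\ell\ge-o(\rho^2)$.

If $\hat q=0$, then $q'=0$ and $\bar a\in\mathcal K$, so $\ell\ge0$. The case $\hat p=0$ is symmetric.

Otherwise $p'=p_1c_1$, $q'=q_2c_2$, $\bar a=\bar a_2\bar c_2$ and $\bar b=\bar b_1\bar c_1$. Let $\vartheta\to0$ be the angle between $\omega$ and $\bar\omega$. Then

$$
\ell=\tfrac14(p_1\bar a_2+q_2\bar b_1)(1-\cos\vartheta).
$$

The second identity in (5), together with (6), gives $(p_1\bar a_2+q_2\bar b_1)\sin\vartheta=O(\rho^2)$. Hence $\ell=o(\rho^2)$. ∎

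**Corollary 1.** *If (R2) also holds, then $\|v_N\|=O(\|\Delta_N\|+\varepsilon_N^{2/3})$.*

*Proof.* Otherwise Lemma 3.2 applies along a subsequence with $\rho_N=\|v_N\|$ and $\theta=0$. It gives a unit vector $d\in\mathcal C$ with $d^TQd\le0$, contrary to (R2). ∎

We now return to sample averages.

**Lemma 3.3.** *Let $\bar w$ be regular and let $\nu\in\{3,5\}$.*

*(i) If $\Lambda_{4/\nu}\equiv\infty$, then for each vector $\theta$, w.p.1 there are a subsequence and positive $\delta_N\to0$ along which $\Delta_N/\delta_N\to\theta$ and $\varepsilon_N^2=o(\delta_N^\nu)$.*

*(ii) If $\Lambda_{4/\nu}(C)<\infty$ for every $C>0$, then $\Delta_N=o(\varepsilon_N^{2/\nu})$ w.p.1.*

*Proof.* Apply Lemma 2.4 to $\bar Z_N=(Z_N^F,Z_N^f)$ with $r_N=\varepsilon_N^{2/\nu}$, and use (3). For (i), note that by (R3) the range of the covariance contains every vector $(0,\zeta)$, and that $\mathcal J\chi(0)^T$ is surjective. ∎

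**Theorem 3.4.** *Let $\{\varepsilon_N\}$ be a schedule.*

*(i) Suppose $\Lambda_{4/3}\equiv\infty$. For every problem satisfying Assumptions 1 and 2, the following holds w.p.1. If $w_N$ is a second-order point of (2) for all large $N$, and $w_N$ converges to a regular point $\bar w$, then $\bar w$ is S-stationary. The limit may depend on the sample.*

*(ii) Suppose $\Lambda_{4/3}(C)<\infty$ for some $C$. For every $m\ge2$ there is a problem with the single cone $\mathcal K_m$, with $F=x$ and a strongly convex quadratic objective, that has the following property w.p.1. For all large $N$, problem (2) has a strict local minimizer $w_N$, and $w_N$ converges to a regular point that is not S-stationary.*

*Case (i) occurs if $\varepsilon_N=o((\log\log N/N)^{3/4})$. Case (ii) occurs if $\liminf\varepsilon_N/(\log\log N/N)^{3/4}>0$.*

*Proof.* (i) First fix a regular point $\bar w$. Let $\theta$ have $t$-part zero and every block equal to $(e,e)$. Then $\theta^Td\ge0$ on $M^0$. Take the subsequence given by Lemma 3.3(i) with $\nu=3$.

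Suppose that second-order points $w_N$ converge to $\bar w$. By Corollary 1, $v_N/\delta_N$ is bounded along the subsequence. By Lemma 3.2 and (R2), its only cluster point is $0$. So (6) gives, in every block,

$$
a=\bar a+\delta_N(e+o(1)),\qquad b=\bar b+\delta_N(e+o(1)).
$$

By Lemma 3.1(iii), one of the limits lies in $\mathcal K$, say $\bar a$. Then $a\in\mathcal K$ for large $N$ in the subsequence. Lemma 3.1(i) gives $b\in\mathcal K$, and hence $\bar b\in\mathcal K$. By Lemma 2.2(i), $\bar w$ is S-stationary.

It remains to choose the null set independently of $\bar w$. Let $\mathcal R$ be the set of limits of second-order points of all approximating sequences. This set is deterministic, and w.p.1 it contains every limit considered in the theorem.

We claim that each regular $\bar w\in\mathcal R$ is isolated in $\mathcal R$. If not, a diagonal choice gives an approximating sequence and second-order points $w_N\to\bar w$, $w_N\ne\bar w$, such that

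$$
\|Z_N^F\|+\|Z_N^f\|+\varepsilon_N^{2/3}=o(\|w_N-\bar w\|).
$$

This contradicts (3) and Corollary 1. So $\mathcal R$ has at most countably many regular points, and we discard the union of their null sets.

(ii) Let $\xi$ be standard normal in $\mathbb R^{2m}$, let $s>0$, and put

$$
f(x,y,\xi)=\tfrac12x^THx+\tfrac12\|y\|^2+b^Ty+s\,\xi^T(x;y), \tag{7}
$$

where

$$
H=\begin{pmatrix}1&2\\2&11\end{pmatrix}\oplus I_{m-2},\qquad b=(1;2;0;\dots;0).
$$

Since $H\succ0$, the origin is regular. It is not S-stationary, because $b\notin\mathcal K_m$. Indeed, $f_0$ has slope $-1$ along the feasible direction $x=0$, $y=(1;-1;0;\dots;0)$.

Parametrize the feasible set of (2) by $x=\varepsilon_N^{2/3}z$ and $y=\varepsilon_N^{4/3}z^{-1}$, with $z\in\operatorname{int}\mathcal K_m$. Write the sample mean of $\xi$ as $\bar\xi_N=(\bar\xi^x_N;\bar\xi_N^y)$. Then

$$
\varepsilon_N^{-4/3}\hat f_N=V(z)+s\varepsilon_N^{-2/3}z^T\bar\xi_N^x+s(z^{-1})^T\bar\xi_N^y+\tfrac12\varepsilon_N^{4/3}\|z^{-1}\|^2, \tag{8}
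$$

where $V(z)=\frac12z^THz+b^Tz^{-1}$. From $(e+h)^{-1}=e-h+h^2+O(\|h\|^3)$ we obtain

$$
\nabla V(e)=He-b=0,\qquad \nabla^2V(e)=H+2L_b=\begin{pmatrix}3&6\\6&13\end{pmatrix}\oplus3I_{m-2}\succ0 .
$$

Hence there is a closed ball $B\subset\operatorname{int}\mathcal K_m$ about $e$ such that every function close enough to $V$ in $C^2(B)$ has a strict local minimizer inside $B$.

By Lemma 2.4(i), $\limsup\varepsilon_N^{-2/3}\|\bar\xi_N\|\le4\sqrt{2mC}$ w.p.1. So for a sufficiently small deterministic $s>0$, the function (8) has such a minimizer for all large $N$. The corresponding points $(x_N,y_N)$ tend to the origin.

The last two assertions follow by comparison with the series $\sum_NN^{-1}(\log N)^{-c}$. ∎

Part (i) uses convergence of the whole sequence, as do the M- and S-stationarity results of [2]. We next study limits of subsequences.

**Definition 3.5.** A point satisfying (R1) is *admissible* if $\nabla_tg(0)=0$ and each block satisfies one of the following:

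- both $\bar a$ and $\bar b$ lie in $\operatorname{int}\mathcal K$;
- one of them lies in $\operatorname{bd}\mathcal K$, and $\langle\bar a,\bar b\rangle\ge0$.

A block is *tangential* if $\langle\bar a,\bar b\rangle=0$, one of the two vectors lies in $\operatorname{bd}\mathcal K\setminus\{0\}$, and the other lies outside $\mathcal K\cup(-\mathcal K)$.

A point with a tangential block is not S-stationary. Such a block requires $m_j\ge3$ and $\Psi_j(\bar w)=\bar y_j=0$.

**Theorem 3.6.** *Suppose Assumptions 1 and 2 hold, $\bar w$ is regular, and $Q$ is positive definite on $\operatorname{span}\mathcal C$. Each of the following holds w.p.1.*

*(i) If $\bar w$ is not admissible, it is not an accumulation point of second-order points of (2).*

*(ii) If $\bar w$ has a tangential block and $\Lambda_{4/5}(C)<\infty$ for every $C>0$, it is not an accumulation point of second-order points of (2).*

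*(iii) Let $\bar w$ be admissible. It is an accumulation point of local minimizers of (2) if $\Lambda_{4/5}\equiv\infty$. When no block is tangential, $\Lambda_{4/3}\equiv\infty$ suffices.*

*In particular, an admissible point with a tangential block is an accumulation point if $\varepsilon_N/(\log\log N/N)^{5/4}\to0$, and is not one if this ratio tends to infinity.*

*Proof.* (i) At an accumulation point, $\nabla_tg(0)=0$. Lemma 3.1 gives $\langle\bar a,\bar b\rangle\ge0$ and, say, $\bar a\in\mathcal K$. If $\bar a$ is interior, Lemma 3.1(i) also gives $\bar b\in\mathcal K$. So the point is admissible.

(ii) Suppose that second-order points converge to $\bar w$ along a subsequence. Put $\rho=\|\Delta_N\|+\varepsilon_N^{2/3}$. By Lemma 3.3(ii), $\rho^5=o(\varepsilon^2)$. By Corollary 1, $v_N=O(\rho)$, and hence $(a,b)=(\bar a,\bar b)+O(\rho)$.

In the tangential block, say $\bar a\in\operatorname{bd}\mathcal K\setminus\{0\}$. Lemma 3.1(ii) gives $\bar a\circ\hat p=\bar b\circ\hat q=0$. If $\hat q\ne0$, then $\bar b\in\mathbb R\bar c_1\subset\mathcal K\cup(-\mathcal K)$, which is excluded. Hence $\hat p_1>0$. It follows that $\bar a=\bar a_2\bar c_2$ with $\bar a_2>0$, and then that $\bar b_2=0$ and $\bar b_\perp\ne0$.

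By (5),

$$
\frac12\sum_{i=1}^2\frac{p_i}{q_i}a_i^2+\frac{q_2}{p_1}\|b_\perp\|^2=\langle a,b\rangle=O(\rho).
$$

So both $p_2/q_2$ and $q_2/p_1$ are $O(\rho)$. Therefore

$$
\varepsilon^2=p_2q_2=\frac{p_2}{q_2}\Bigl(\frac{q_2}{p_1}\Bigr)^2p_1^2=O(\rho^5),
$$

a contradiction.

(iii) We minimize $g_N$ over a suitable compact part of $M^{\varepsilon_N}$ and show that the added constraints are inactive.

*Step 1: the choice of noise direction.* After interchanging $(p,\bar a)$ with $(q,\bar b)$ where necessary, each block has one of the following types. In type III, the frame $\bar c_i$ is chosen from $\bar a$.

| Type | Multipliers | $d_j$ |
|---|---|---|
| I | $\bar a,\bar b\in\operatorname{int}\mathcal K$ | $(0,0)$ |
| II | $\bar a=0$ | $(e,0)$ |
| IIIa | $\bar a=\bar a_2\bar c_2$, $\bar a_2>0$, $\bar b_2>0$ | $(\bar c_1,0)$ |
| IIIb | $\bar a=\bar a_2\bar c_2$, $\bar a_2>0$, $\bar b_2=0$, $\bar b_\perp=0$ | $(\bar c_1,0)$ |
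| IIIc | $\bar a=\bar a_2\bar c_2$, $\bar a_2>0$, $\bar b_2=0$, $\bar b_\perp\ne0$ | $(\bar c_1,0)$ |

Type IIIc is the tangential one. With $t$-part zero, the table defines a vector $d\in\mathcal C$. Let $\pi$ equal $(0,e)$ in blocks of type IIIc and zero elsewhere, and put $\theta=\pi-Qd$.

Lemma 3.3 gives a subsequence with $\Delta_N/\delta\to\theta$ and $\varepsilon^2=o(\delta^3)$, where $\delta=\delta_N$. If type IIIc occurs, we have $\varepsilon^2=o(\delta^5)$. In that case choose positive $\kappa=\kappa_N\to0$ with $\varepsilon^2=o(\kappa^2\delta^5)$.

For a small fixed $r>0$, let

$$
D_j=\{(p,q)\in\Omega^\varepsilon_{k_j}:\ \|(p,q)-\delta d_j\|\le r\delta\},
$$

with the extra constraint $q_2\le\kappa\delta^2$ in type IIIc.

*Step 2: the linear part.* Put $\ell_j(p,q)=\langle\bar a,p\rangle+\langle\bar b,q\rangle$. We claim that there is $v_j^0\in D_j$ such that

$$
v_j^0=\delta d_j+o(\delta),\qquad \inf_{D_j}\ell_j\ge\ell_j(v_j^0)-o(\delta^2). \tag{9}
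$$

We also claim that if $z_j$ is a limit of points of $D_j/\delta$ and $\ell_j(z_j)=0$, then $z_j$ satisfies the equations defining $\mathcal C$.

In type I, $\ell_j$ is coercive on $\mathcal K\times\mathcal K$ and vanishes there only at $0$. Take $v_j^0$ to be $\varepsilon$ times a minimizer of $\ell_j$ on $\Omega^1_{k_j}$.

In type II, $q=\varepsilon^2p^{-1}=o(\delta^2)$ throughout $D_j$. Take $v_j^0=(\delta e,\varepsilon^2e/\delta)$. Both claims follow in these two types.

In type III, let $\vartheta$ be the angle between $\omega$ and $\bar\omega$, and put $\sigma=\sin(\vartheta/2)$. On $D_j$ we have $\sigma=O(r)$, $p_1\ge\delta/2$, $q_2=O(r\delta)$ and $q_1=o(\delta^2)$. Hence

$$
2\ell_j=\bar a_2p_1\sigma^2+\bar a_2p_2(1-\sigma^2)+Bq_2+o(\delta^2), \tag{10}
$$

where $B=2\langle\bar b,c_2\rangle=\bar b_2+O(\sigma)$. We take $v_j^0$ with $\sigma=0$ and $p_1=\delta$, and choose its $q_2$ as follows.

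- In type IIIa, the second and third terms of (10) sum to at least $2\varepsilon\sqrt{\bar a_2\bar b_2}-O(\varepsilon\sigma)$. The first term absorbs this error up to $O(\varepsilon^2/\delta)=o(\delta^2)$. Take $q_2=\varepsilon\sqrt{\bar a_2/\bar b_2}$.
- In type IIIb, $B=\bar b_1\sigma^2$. For small $r$, the term $|Bq_2|$ is at most half the first term. Take $q_2=\varepsilon^{2/3}$, so that $p_2=o(\delta^2)$.
- In type IIIc, $Bq_2=o(\delta^2)$ on $D_j$. Take $q_2=\varepsilon$.

This proves (9). At a limit $z_j$, formula (10) holds without the error term, and $q_2=0$ in type IIIc. So $\ell_j(z_j)=0$ forces $\sigma=p_2=0$, and in type IIIa it also forces $q_2=0$. This proves the second claim.

*Step 3: location of the minimizer.* Let $v_N$ minimize $g_N$ over $\{\|t\|\le\delta\}\times\prod_jD_j$. Put $\psi(z)=\theta^Tz+\frac12z^TQz$. Comparing $v_N$ with $(0,(v_j^0)_j)$ by Taylor's formula gives

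$$
\delta^{-2}\sum_j\bigl(\ell_j(v_{N,j})-\ell_j(v_j^0)\bigr)+\psi(v_N/\delta)\le\psi(d)+o(1).
$$

By (9), each difference in the sum is at least $-o(\delta^2)$, and so each is $O(\delta^2)$.

Let $z$ be a cluster point of $v_N/\delta$. Then $\ell_j(z_j)=\ell_j(d_j)=0$ for all $j$, so $z\in\mathcal C$ by Step 2. Also $\psi(z)\le\psi(d)$ and $\pi^T(z-d)=0$. Hence

$$
0\ge\psi(z)-\psi(d)=\tfrac12(z-d)^TQ(z-d),
$$

and so $z=d$. The ball constraints are therefore eventually inactive, and

$$
\nabla g_N(v_N)=\nabla g(0)+\delta\pi+o(\delta). \tag{11}
$$

*Step 4: the extra constraint.* In a block of type IIIc, small rotations of the frame preserve all constraints. Minimality gives

$$
(p_1-p_2)a_\perp=(q_2-q_1)b_\perp .
$$

Here $(p_1-p_2)/\delta\to1$ and $q_2=o(\delta^2)$, so $a_\perp=o(\delta)$. By (11), $\|a_\perp\|=\frac12\bar a_2\sin\vartheta+o(\delta)$. Thus $\vartheta=o(\delta)$, and (11) now gives $b_2=\delta+o(\delta)$.

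Suppose that $q_2=\kappa\delta^2$. Varying $q_2$, with $p_2=\varepsilon^2/q_2$, changes $g_N$ at the rate

$$
\tfrac12\bigl(b_2-a_2\varepsilon^2/q_2^2\bigr)=\tfrac12\delta+o(\delta)>0 .
$$

Decreasing $q_2$ would then contradict minimality.

So all added constraints are inactive, and the points $\chi_N(v_N)\to\bar w$ are local minimizers of (2). The final assertion follows by the same comparison of series as in Theorem 3.4. ∎

**Corollary 2.** *For every schedule and every $m\ge2$, there is $s>0$ such that the origin in problem (7), which is regular and not S-stationary, is w.p.1 an accumulation point of local minimizers of (2).*

*Proof.* The origin is admissible and has no tangential block. If $\Lambda_{4/3}\equiv\infty$, apply Theorem 3.6(iii). Otherwise apply Theorem 3.4(ii). ∎

## 4. Illustrative examples

In these examples $F=x$ and $\xi$ is standard normal.

**Example 1 (the two thresholds).** On $\mathcal K_3$, take

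$$
f=\tfrac12\|x\|^2+\tfrac12\|y\|^2+(1;-1;0)^Tx+(0;0;1)^Ty+\xi^T(x;y). \tag{12}
$$

The origin is regular and admissible, its block is tangential, and $Q=I$. For $\varepsilon_N=N^{-\beta}$, Theorems 3.4 and 3.6 give the following almost sure behaviour of local minimizers of (2).

| Status of the origin | $0<\beta<\frac34$ | $\frac34\le\beta<\frac54$ | $\beta\ge\frac54$ |
|---|---|---|---|
| Problem (7), small $s>0$ | a limit | an accumulation point, not a limit | an accumulation point, not a limit |
| Problem (12) | not an accumulation point | not an accumulation point | an accumulation point, not a limit |

**Example 2 (nondegenerate noise is needed).** Put $s=0$ in (7). Then (R1) and (R2) still hold at the origin. By (8), strict local minimizers converge to this point for every schedule.

**Example 3 (condition (R2) is needed).** Take the cones $\mathcal K_1\times\mathcal K_7$, with variables $x=(x';x'')$ and $y=(y';y'')$. Put $t=y''-e$ and

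$$
f=(x'-\|t\|^2)^2+\tfrac14\|t\|^4-y'+\xi^T(x;y).
$$

The point $x=0$, $y=(0;e)$ satisfies (R1) and (R3), and it is not S-stationary. Let $\varepsilon_N\le N^{-3/4}$, so that $\Lambda_{4/3}\equiv\infty$.

Let $\zeta_N$ be the part of $\bar\xi_N$ that multiplies $y''$, and put $r=\|\zeta_N\|^{1/3}$. Since $\mathbb P(\|\zeta_N\|\le N^{-2/3})=O(N^{-7/6})$, w.p.1 we eventually have $r\ge N^{-2/9}$. Hence $\bar\xi_N=o(r^2)$ and $\varepsilon_N^2=o(r^6)$.

On the feasible set of (2), substitute $x'=r^2z$ and $t=r\tau$. Up to an additive constant,

$$
r^{-4}\hat f_N=(z-\|\tau\|^2)^2+\tfrac14\|\tau\|^4+\tau^T\zeta_N/\|\zeta_N\|+o(1),
$$

uniformly for $\frac12\le z\le2$ and $\|\tau\|\le2$. Up to a rotation of $\tau$, the main part does not depend on $N$. Its unique minimizer $(1,-\zeta_N/\|\zeta_N\|)$ lies in the interior of this region. So (2) has local minimizers there for all large $N$. Since $r\to0$, they converge to $x=0$, $y=(0;e)$.

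## 5. Conclusion

At regular points, sampling noise replaces both strict complementarity hypotheses in the S-stationarity theorem for smoothing SAA exactly when $\Lambda_{4/3}\equiv\infty$. No schedule extends this conclusion from limits to accumulation points. Under the strong second-order condition, decreasing the parameter faster than $(\log\log N/N)^{5/4}$ admits additional non-S-stationary accumulation points at the vertices of nonpolyhedral cones. Among the schedules $N^{-\beta}$, exactly those with $3/4\le\beta<5/4$ both guarantee S-stationary regular limits and exclude these additional points. The choice $\varepsilon_N=1/N$ is one of them.
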